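# Short proofs of the mixing and denoising bounds for oversmoothing in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Chen, Wang and Jadbabaie explained the early onset of oversmoothing through two estimates for the Contextual Stochastic Block Model (CSBM). One describes how graph convolutions shrink the gap between the class means, and the other how they shrink the variance at a node. We give short, self-contained proofs of both. For the means, we work in $\ell^1$, where a telescoping sum and a scalar Chernoff bound replace all random matrix theory. For the variance, a one-step recursion and a count by multinomial coefficients replace the original tree approximation. The printed variance upper bound omits a term of order $1/N$ and is false on dense graphs with $N$ nodes. We restore this term and recover the printed bound throughout the range where it can hold. Our estimates apply at every depth, so they also prove that denoising saturates after $O(\log N/\log\log N)$ layers.

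## 1 Introduction

A graph convolution replaces the feature of each node by the average over its neighbors. A few convolutions often help a Graph Neural Network (GNN) classify nodes, but many of them make the classes indistinguishable. This failure is called *oversmoothing*, and its first explanations concerned the limit of infinite depth [1, 2]. Wu, Chen, Wang and Jadbabaie [3] gave a finite-depth account on the CSBM [4]. Their main result has two parts:

- **Mixing** ([3, Theorem 1]): each layer multiplies the gap between the class means by an explicit factor, up to a small error.
- **Denoising** ([3, Theorem 2]): each early layer divides the variance at a node by roughly the average degree.

Their proof of the first part approximates the random walk matrix in operator norm. It uses the Bandeira–van Handel inequality [5], Talagrand's inequality, a low-rank estimate for the degree normalization, and an induction on matrix powers. Their proof of the second part uses neighborhood growth estimates [6]. It then treats degrees as constant and neighborhoods as trees, without bounding the resulting errors. Two questions arise:

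> *Does the mixing estimate need any control of an operator norm?*
>
> *Is there a short and complete proof of the denoising estimate that ignores the shape of neighborhoods?*

The answers are no and yes. Both rest on the fact that a step of the random walk preserves total mass.

**This paper makes three contributions:**

- We prove the mixing estimate from a scalar Chernoff bound. The constant is linear in the depth, whereas the one in [3] is exponential.
- We prove the denoising estimate, with its necessary correction, by a one-step recursion. The recursion uses a known norm bound, which we prove by elementary counting.
- We obtain the saturation depth. Theorem 2 of [3] concerns a bounded number of layers, and the passage to growing depth is informal there.

The proofs are in the appendices and invoke no result from the works cited.

## 2 Additional Related Work

**Graph convolutions on CSBMs.** Baranwal, Fountoulakis and Jagannath [7] quantified variance reduction for a small number of convolutions. After [3], the closest work is by Wang, Baranwal and Fountoulakis [8], who remove the principal eigenvector from the convolution. Like us, they split the adjacency matrix into its mean and a noise matrix, and their bounds consist of a geometric term and a floor. Their guarantee for all nodes concerns a convolution without node-wise degree normalization. It requires $p\ge \log^3N/N$ and a lower bound on $(p-q)/(p+q)$, and it combines a spectral norm bound with a separate entrywise moment analysis. Baranwal [9] studies depth at bounded average degree, for a different classifier.

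**Norms of sparse random matrices.** Up to constants, the statement of our Lemma 3 is well known [5, 10, 11]. Its reduction to even closed walks is the classical trace method, as used by Seginer [12] and by Bandeira and van Handel [5]. Seginer's treatment is combinatorial, while [5] compares with a Gaussian matrix and applies Slepian's lemma and Gaussian concentration. Our count combines two classical devices. One is the encoding of a walk by its exit lists, from the proof of the BEST theorem [13]. The other is the configuration count of multigraphs with given degrees [14].

**Other borrowed ideas.** A union bound over sign vectors is the usual way to control cut norms of random graphs; see, for example, [15]. Our variance recursion is a two-norm inequality of the kind introduced by Doeblin and Fortet [16].

## 3 Problem Setting and Main Results

### 3.1 Notations

The graph has node set $[N]$, adjacency matrix $A$, degrees $d_v=\sum_u A_{vu}$ and degree matrix $D$. We write
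$$P=D^{-1}A,\qquad Q=P^\top=AD^{-1}.$$
For vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. For matrices, $\|\cdot\|$ is the spectral norm. The columns of $Q$ are probability vectors. Hence $Q$ maps probability vectors to probability vectors, and
$$\|Qx\|_1\le\|x\|_1\qquad\text{for all }x\in\mathbb R^N. \tag{1}$$

### 3.2 Theoretical Analysis Framework

**The model.** The nodes are split into classes $\mathcal C_1,\mathcal C_2$ of size $N/2$. Edges appear independently, with probability $p$ inside a class and $q$ across classes. Loops may be forbidden, or may appear independently with probability $p$ as in [3, Appendix C]; our proofs cover both conventions. The features $X_v$ are independent of each other and of the graph, with $X_v\sim\mathcal N(\mu_i,\sigma^2)$ for $v\in\mathcal C_i$ and $\mu_1<\mu_2$. We keep the hypothesis of [3].

**Assumption 1.** $p>q>0$ and $p,q=\omega(\log N/N)$.

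Put
$$\bar d=\frac{N(p+q)}2,\qquad \lambda=\frac{p-q}{p+q}.$$
Then $\bar d\le Np\le2\bar d$ and $\bar d=\omega(\log N)$. Since failure probabilities are stated in $O(\cdot)$ form, we may assume that $N$ is large. All degrees are positive on the events we use.

**Means and variances.** After $n$ convolutions the representation is $h^{(n)}=P^nX$. As in [3, Appendices C and D], its moments are taken conditionally on the graph. Thus $\mu_i^{(n)}$ is the average of $\mathbb E[h_v^{(n)}\mid A]$ over $v\in\mathcal C_i$, and $(\sigma_v^{(n)})^2=\operatorname{Var}(h_v^{(n)}\mid A)$.

Let $s$ be the vector equal to $-1$ on $\mathcal C_1$ and $+1$ on $\mathcal C_2$, and let $e_v$ be the $v$th basis vector. We have $\mathbb EX=\frac{\mu_1+\mu_2}{2}\mathbf 1+\frac{\mu_2-\mu_1}{2}s$, $P\mathbf 1=\mathbf 1$ and $s^\top\mathbf 1=0$. Therefore
$$\mu_2^{(n)}-\mu_1^{(n)}=(\mu_2-\mu_1)\frac{s^\top P^ns}{N},\qquad \sigma_v^{(n)}=\sigma\,\|Q^ne_v\|_2. \tag{2}$$

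### 3.3 Main Results

We begin with the mixing effect.

**Theorem 1.** *Fix $r>0$. With probability $1-O(N^{-r})$, for all $n\ge1$,*
$$\left|\mu_2^{(n)}-\mu_1^{(n)}-\lambda^n(\mu_2-\mu_1)\right|\le\min\left\{n,\frac{p+q}{2q}\right\}\frac{26(\mu_2-\mu_1)}{\sqrt{N(p+q)}}.$$

Restricting to $n\le K$ gives [3, Theorem 1] with $C=26K(\mu_2-\mu_1)$. The factor $\mu_2-\mu_1$ is forced by scaling and is absorbed into the constant in [3].

The next theorem describes the denoising effect at all nodes and depths simultaneously.

**Theorem 2.** *Fix $r>0$ and $0<\delta\le1/2$. With probability $1-O(N^{-r})$, for all nodes $v$ and all $n\ge1$,*
$$\max\left\{\frac1{((1+\delta)\bar d)^{n/2}},\frac1{\sqrt N}\right\}\le\frac{\sigma_v^{(n)}}{\sigma}\le\min\left\{\left(\frac{50}{\sqrt{\bar d}}\right)^n+\frac8{\sqrt N},\,1\right\}.$$

At bounded depth, and in the notation of [3], it takes the following form.

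**Corollary 1.** *Fix $r>0$ and $K\in\mathbb N$, and let $a=Np/\log N$. There is a constant $C=C(K)$ such that, with probability $1-O(N^{-r})$, for all $v$ and $1\le n\le K$,*
$$\max\left\{\frac{\min\{a,2\}}{10(Np)^n},\frac1N\right\}\le\frac{(\sigma_v^{(n)})^2}{\sigma^2}\le\min\left\{\frac{C}{\min\{a,2\}}\max\left\{\frac1{(N(p+q))^n},\frac1N\right\},\,1\right\}.$$

**Why is the term $1/N$ needed?** Theorem 2 of [3] is this statement with $r=1$ and without the $1/N$ on the right. In that form it is false. For $p=1/2$, $q=1/4$ and $n=2$, its two sides would give $1/N=O(1/N^2)$. More generally, the deterministic lower bound $1/N$ shows that the printed upper bound can hold only if $(N(p+q))^n=O(N)$. Throughout that range, Corollary 1 gives the printed bound after a change of constant. Outside it, the corollary gives the true order $1/N$.

**When does denoising stop?** Let $n_{\rm sat}$ be the least $n\ge1$ such that $\sigma_v^{(m)}\le9\sigma/\sqrt N$ for all $v$ and all $m\ge n$.

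**Corollary 2.** *Fix $r>0$. With probability $1-O(N^{-r})$,*
$$\frac{\log(N/81)}{\log(3\bar d/2)}\le n_{\rm sat}\le\left\lceil\frac{\log N}{\log(\bar d/2500)}\right\rceil=O\!\left(\frac{\log N}{\log\log N}\right).$$

Classification quality is measured in [3] by the z-score $(\mu_2^{(n)}-\mu_1^{(n)})/(2\sigma_v^{(n)})$. From depth $n_{\rm sat}$ on, its denominator stays within a factor $9$ of $2\sigma/\sqrt N$. Up to that factor, the z-score is then determined by mixing alone.

## 4 Discussion

Neither estimate requires approximating $P$ by a deterministic matrix. The means depend on the single residual $Ps-\lambda s$, whose propagation is controlled by (1). For the variance, the expected adjacency matrix spreads mass over all nodes, while the noise matrix contracts the Euclidean norm after degree normalization.

Our numerical constants are not optimized and are too large to predict the best depth on small graphs. Corollary 2 locates the saturation of the variance, and we make no claim about the exact maximizer of the z-score.

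## Appendix A. Proof of Theorem 1

### A.1 Auxiliary results

**Lemma 1 (Chernoff bound).** *Let $Y_i$ be independent Bernoulli variables with $\sum_i\mathbb EY_i\le V$, and let $c_i\in[-1,1]$ be constants. For $0<t\le2V$,*
$$\mathbb P\Big(\sum_ic_i(Y_i-\mathbb EY_i)\ge t\Big)\le e^{-t^2/(4V)}.$$

*Proof.* For $|x|\le1$ we have $\mathbb Ee^{x(Y_i-\mathbb EY_i)}\le e^{(e^x-1-x)\mathbb EY_i}\le e^{x^2\mathbb EY_i}$. By Markov's inequality, the probability is at most $e^{\theta^2V-\theta t}$ for $0\le\theta\le1$. Take $\theta=t/(2V)$. ∎

Fix $0<\delta\le1/2$. Each $\mathbb Ed_v$ lies in $[\bar d-1,\bar d]$. Apply Lemma 1 to $\pm d_v$ with $V=\bar d$ and $t=\delta\bar d/2\ge1$. Except with probability $2Ne^{-\delta^2\bar d/16}=O(N^{-r})$,
$$\bar d/2\le d_v\le(1+\delta)\bar d\qquad\text{for all }v. \tag{3}$$

### A.2 Proof of Theorem 1

**One layer.** Let $\xi=As-\lambda Ds$, so that
$$Ps-\lambda s=D^{-1}\xi,\qquad \xi_u=\sum_vA_{uv}(s_v-\lambda s_u).$$
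With loops, $\mathbb E\xi_u=\frac N2\big(p-q-\lambda(p+q)\big)s_u=0$. Forbidding loops changes this by at most $p(1-\lambda)\le 1$. In both cases $\|\mathbb E\xi\|_1\le N$.

Fix $y\in\{-1,1\}^N$. Then $y^\top\xi/4$ is a linear combination of the independent variables $A_{uv}$, $u\le v$, with coefficients in $[-1,1]$. Lemma 1 with $V=N\bar d$ and $t=2N\sqrt{\bar d}$ gives
$$\mathbb P\big(y^\top(\xi-\mathbb E\xi)\ge8N\sqrt{\bar d}\big)\le e^{-N}.$$
Since $\|x\|_1=\max_y y^\top x$, a union bound shows that, except with probability $(2/e)^N$,
$$\|\xi\|_1\le N+8N\sqrt{\bar d}\le9N\sqrt{\bar d}. \tag{4}$$

**All layers.** Assume (4), and (3) with $\delta=1/2$. Telescoping and using $P^jD^{-1}=D^{-1}Q^j$, we get
$$P^ns-\lambda^ns=\sum_{j=0}^{n-1}\lambda^{n-1-j}P^j(Ps-\lambda s)=D^{-1}\sum_{j=0}^{n-1}\lambda^{n-1-j}Q^j\xi.$$
By (1), (3) and (4),
$$\left|\frac{s^\top P^ns}N-\lambda^n\right|\le\frac{\|P^ns-\lambda^ns\|_1}N\le\frac{2\|\xi\|_1}{N\bar d}\sum_{j=0}^{n-1}\lambda^j\le\frac{18}{\sqrt{\bar d}}\min\left\{n,\frac1{1-\lambda}\right\}.$$
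The theorem follows from (2), because $1/(1-\lambda)=(p+q)/(2q)$ and $18\sqrt2<26$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Auxiliary results

Walks in this subsection take place in the complete graph on $[N]$ with loops. A closed walk is *even* if it traverses each undirected edge an even number of times. Its *profile* is $(k_u)_{u\in[N]}$, where $k_u$ is the number of steps starting at $u$.

**Lemma 2.** *At most $(4L)^L$ even closed walks of length $2L$ have a given starting node and a given profile.*

*Proof.* Let such a walk traverse each edge $e$ exactly $2m_e$ times. The multiplicities $m=(m_e)$ define a multigraph with $L$ edges. The walk arrives at $u$ as often as it leaves, so $u$ has degree $k_u$ in this multigraph, with loops counted twice.

First fix $m$, and let $t_{uv}$ be the number of steps from $u$ to $v$. The walk is determined by its start and by the chronological list, for each $u$, of the destinations of the steps from $u$. For given $(t_{uv})$, there are $\prod_uk_u!\big/\prod_{u,v}t_{uv}!$ choices of these lists. For an edge $e=\{u,v\}$ with $u\ne v$,
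$$\sum_{t_{uv}+t_{vu}=2m_e}\frac1{t_{uv}!\,t_{vu}!}=\frac{4^{m_e}}{(2m_e)!}\le\frac{2^{m_e}}{m_e!}.$$
A loop contributes $1/(2m_e)!$, which obeys the same bound. Summing over $(t_{uv})$, we find at most
$$2^L\,\frac{\prod_uk_u!}{\prod_em_e!} \tag{5}$$
walks with multigraph $m$.

Now let $m$ vary. Its $L$ edges can be ordered in $L!/\prod_em_e!$ ways. Writing out their endpoints in order, with the smaller endpoint of each edge first, gives a word of length $2L$ in which each $u$ occurs $k_u$ times. The word determines both $m$ and the ordering, so
$$\sum_m\frac{L!}{\prod_em_e!}\le\frac{(2L)!}{\prod_uk_u!}.$$
Hence the sum of (5) over $m$ is at most $2^L(2L)!/L!\le(4L)^L$. ∎

**Lemma 3.** *With probability at least $1-Ne^{-4\bar d}$, we have $\|A-\mathbb EA\|\le25\sqrt{\bar d}$.*

*Proof.* Put $L=\lceil4\bar d\rceil$, so that $2Np\le L\le5\bar d$. Let $B=A-A'$, where $A'$ is an independent copy of $A$. By Jensen's inequality,
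$$\mathbb E\|A-\mathbb EA\|^{2L}\le\mathbb E\|B\|^{2L}\le\mathbb E\operatorname{tr}B^{2L}.$$
Expand the trace as a sum over closed walks of length $2L$. The entries $B_{uv}$, $u\le v$, are independent and symmetrically distributed on $\{-1,0,1\}$, so only even walks contribute. Each entry is nonzero with probability at most $2p$. A walk that visits exactly $j$ nodes besides its start uses at least $j$ distinct edges, and therefore contributes at most $(2p)^j$.

For each start, such walks have at most $\binom Nj4^L$ profiles: choose the $j$ nodes, and then write $2L$ as an ordered sum of $j+1$ positive integers. Lemma 2 gives
$$\mathbb E\operatorname{tr}B^{2L}\le N(4L)^L4^L\sum_j\binom Nj(2p)^j=N(16L)^L(1+2p)^N\le N(16eL)^L.$$
Since $(25\sqrt{\bar d})^2\ge125L$, Markov's inequality bounds the failure probability by $N(16e/125)^L\le Ne^{-L}\le Ne^{-4\bar d}$. ∎

### B.2 Proof of Theorem 2

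Assume (3) and the conclusion of Lemma 3. Together they hold with probability $1-O(N^{-r})$, and the rest of the argument is deterministic. Fix $v$ and put $x_n=Q^ne_v$. This is a probability vector, and $\sigma_v^{(n)}/\sigma=\|x_n\|_2$ by (2). In particular, $\|x_n\|_2\le1$.

**Lower bound.** The vector $x_n$ is supported on the endpoints of the $n$-step walks from $v$ in the graph. By (3), there are at most $M=\min\{((1+\delta)\bar d)^n,N\}$ of them. Cauchy–Schwarz gives $1=\|x_n\|_1\le\sqrt M\,\|x_n\|_2$.

**Upper bound.** Split one step as
$$x_{n+1}=(A-\mathbb EA)D^{-1}x_n+(\mathbb EA)D^{-1}x_n.$$
The first term has Euclidean norm at most $25\sqrt{\bar d}\,(2/\bar d)\|x_n\|_2$. Each entry of the second term is nonnegative and at most $p\,(2/\bar d)\|x_n\|_1\le4/N$. With $\rho=50/\sqrt{\bar d}$, this gives
$$\|x_{n+1}\|_2\le\rho\,\|x_n\|_2+\frac4{\sqrt N}.$$
For large $N$ we have $\rho\le1/2$. Iterating from $\|x_0\|_2=1$ yields $\|x_n\|_2\le\rho^n+8/\sqrt N$. ∎

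## Appendix C. Proofs of Corollaries 1 and 2

### C.1 Proof of Corollary 1

Apply Theorem 2 with $\delta=1/(2K)$. For $n\le K$ we have $((1+\delta)\bar d)^n\le2(Np)^n$. This gives the lower bound, since $\min\{a,2\}/10\le1/2$. For the upper bound,
$$\left(\rho^n+\frac8{\sqrt N}\right)^2\le\frac{2\cdot5000^K}{(N(p+q))^n}+\frac{128}N,$$
so $C=4\cdot5000^K+256$ suffices. ∎

### C.2 Proof of Corollary 2

Apply Theorem 2 with $\delta=1/2$. If $n\ge\log N/\log(\bar d/2500)$, then $\rho^n\le1/\sqrt N$, and so $\sigma_v^{(n)}\le9\sigma/\sqrt N$ for every $v$. Conversely, $\sigma_v^{(n)}\le9\sigma/\sqrt N$ forces $(3\bar d/2)^n\ge N/81$. These are the two bounds on $n_{\rm sat}$. Finally, $\bar d/2500\ge\log N$ for large $N$, which gives the order $O(\log N/\log\log N)$. ∎
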